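# Novelty detection with a guarantee on the retained sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The false discovery rate (FDR) describes the test points that a novelty detector rejects. This paper asks what can be guaranteed about the points it keeps. Consider any property of samples that is preserved by deleting points, such as having no large cluster, having bounded second moments, or being fitted exactly by some classifier in a class. We give a procedure whose retained test points have the property whenever the null training sample has it. With $n$ training nulls and $m_0$ nulls in the test sample, its FDR is at most $9.2\,m_0/(n+1)$. The bound needs only exchangeability, contains no complexity term, and is optimal up to the constant. Thus $O(m/\alpha)$ nulls suffice for $m$ test points at level $\alpha$, whereas AdaDetect needs $\Omega(m^2/\log m)$ for the same guarantee, whatever its score. When nulls can be simulated, we determine the minimax FDR of every property up to an absolute factor. We also give a polynomial-time procedure that attains the sharp constant when there are many discoveries.

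## 1 Introduction

### 1.1 What is left after novelty detection?

We work in the setting of Marandon, Lei, Mary and Roquain (2024). The data are:

- a null training sample (NTS) $Y=(Y_1,\dots,Y_n)$, whose members have an unknown law $P_0$;
- a test sample $X=(X_1,\dots,X_m)$, made of nulls and novelties.

A procedure rejects a set $R$ of test points, and its FDR is the expected fraction of nulls in $R$.

Often the other points are then put to use, for example as training data. The analyst has a check that the NTS passes and the test sample fails: the test sample may contain a burst of near-duplicates, a direction of excessive variance, or contradictory labels. FDR control does not say that the retained points pass this check. This leads to our question.

> Can we always reject enough points for the rest to pass the check, while controlling the FDR?

We assume only that a sample which passes still passes after some of its points are deleted. The difficulty is that failure belongs to a *set* of points. A null can take part in a violation together with novelties, and the cheapest repair can consist almost entirely of nulls (Section 3.4).

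### 1.2 Existing strategies

Conformal methods score each point, compare the scores with those of held-out nulls, and apply the procedure of Benjamini and Hochberg (1995), BH hereafter. See Bates et al. (2023) and Mary and Roquain (2022). AdaDetect (Marandon et al., 2024), which builds on Yang et al. (2021), learns the score after mixing the held-out nulls into the test sample. Lee, Popov and Ren (2025) and Huo et al. (2025) remove the need to split the NTS. These methods control the FDR for arbitrary learners, but they do not ensure that the retained sample passes a given check. The power theorems for AdaDetect assume independent measurements, together with a VC bound or an accurate estimate of the optimal score.

Collective detection does look at sets. Magnani, Sesia and Solari (2023) combine conformal scores with closed testing (Goeman and Solari, 2011) to bound from below the number of novelties in any subset. They aim at counting novelties, including ones that cannot be identified.

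Filters in robust statistics delete points until a moment condition holds (Diakonikolas et al., 2019). The closest result to ours is Theorem 3.1 of Goel et al. (2024). Under a tail condition on $P_0$, their filter brings the second moments of all low-degree polynomials below $200/\alpha$ times their null values. It removes null mass at most $\alpha$ times the total variation distance to the test law, plus a chosen tolerance. It is efficient and allows adversarial contamination, but it is specific to moments and gives no finite-sample FDR bound. Goldwasser et al. (2020) reject test points so that a classifier is accurate on the rest, with bounds that depend on the VC dimension.

We know of no earlier FDR guarantee for a general check.

### 1.3 Contributions

Our method, PadDetect, adds a *random number* of training nulls to the test sample and forbids their deletion. It then repairs this padded sample. One more null rarely changes the cost of the repair at a random amount of padding, and this is what protects the null test points.

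- In Section 3 we prove the main result: PadDetect enforces any check of the above kind with FDR at most $9.2\,m_0/(n+1)$. A variant that makes a prescribed number of discoveries has the sharp bound $m_0/(n+1)$.
- In Section 4 we deduce that, for every monotone statistic $f$, one can always achieve $f(\text{retained sample})\le f(Y)$ with FDR at most $37\,m_0/(n+1)$.
- In Section 5 we prove matching lower bounds. We also show that AdaDetect cannot give the same guarantee with a linear number of nulls, although a score built from PadDetect gives it a high-probability version.
- In Section 6 we give a polynomial-time version for an analyst who can simulate nulls.

Proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Notation

Write $[m]=\{1,\dots,m\}$. The indices of null and novel test points form $\mathcal H_0$ and $\mathcal H_1$, of sizes $m_0$ and $m_1$. A *sample* is a finite multiset in the measurement space $\mathcal Z$, and $+$ denotes union with multiplicities. For $S\subset[m]$, let $X_S$ be the corresponding subsample. The *retained sample* is $X_{-R}=X_{[m]\setminus R}$. Procedures may be randomized, and all sets and functions are assumed measurable.

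A *hereditary property* is a family $\mathcal D$ of samples that contains the empty sample and all subsamples of its members. A statistic $f$ is *monotone* if $f(K)\le f(K+L)$ for all samples $K,L$.

### 2.2 Criteria

As usual,
$$\mathrm{FDP}(R)=\frac{|R\cap\mathcal H_0|}{1\vee|R|},\qquad \mathrm{FDR}(R)=\mathbb E[\mathrm{FDP}(R)].$$

**Definition 2.1.** A procedure *enforces* $\mathcal D$ if, for all data and all outcomes of its randomization,
$$Y\in\mathcal D\quad\Longrightarrow\quad X_{-R}\in\mathcal D .$$

This is a power requirement: the rejections must meet every subsample of $X$ that violates $\mathcal D$.

### 2.3 Deletion numbers

Fix a hereditary property $\mathcal D$. For $S\subset[m]$ and a sample $W$, called the *padding*, define
$$h(S,W)=\min\{|D|:\ D\subset S,\ X_{S\setminus D}+W\in\mathcal D\},$$
with $h(S,W)=\infty$ if $W\notin\mathcal D$. A minimizer is a *minimum deletion set*. Such deletion numbers also occur in closed testing (Goeman and Solari, 2011) and, because they are stable, in differential privacy (Fang, Dong and Yi, 2022).

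By heredity, $h$ is nondecreasing in both arguments. For $i\notin S$, we may either delete $i$ or keep it, so
$$h(S\cup\{i\},W)\le h(S,W)+1,\qquad h(S\cup\{i\},W)\le h(S,W+X_i).\tag{1}$$

If $W\in\mathcal D$, the sequence $j\mapsto h([j],W)$ starts from $0$ and has increments $0$ or $1$. The *$v$-th jump* for $W$ is the index $j$ such that
$$h([j-1],W)<v\le h([j],W).$$
There are exactly $h([m],W)$ jumps.

### 2.4 Our method

If $X\in\mathcal D$ or $Y\notin\mathcal D$, PadDetect rejects nothing. Otherwise, with $a=\lfloor n/2\rfloor$, it takes the following steps.

1. Draw $t_1,t_2$ independently and uniformly from $\{0,\dots,a\}$. Let $W_1=(Y_1,\dots,Y_{t_1})$ and $W_2=(Y_{a+1},\dots,Y_{a+t_2})$.
2. Compute $h_1=h([m],W_1)$, $h_2=h([m],W_2)$ and $r=h_1\vee h_2$.
3. Let $D$ be the lexicographically first minimum deletion set for $([m],W_1)$ if $h_1\le h_2$, and for $([m],W_2)$ otherwise.
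4. Draw $t_3$ uniformly from $\{0,\dots,n-t_1-t_2\}$. Let $W_3$ consist of $W_1$, $W_2$ and the first $t_3$ unused points of the NTS. Let $J$ be the set of the first $r$ jumps for $W_3$.
5. Reject $R=D\cup J$.

Step 4 is well defined because $W_3\in\mathcal D$ and $h([m],W_3)\ge r$. The set $D$ repairs the sample. The set $J$ ensures that there are at least $r$ discoveries, which bounds the denominator of the FDP from below.

## 3 FDR control

### 3.1 Exchangeability

**Assumption 1.** For every $i\in\mathcal H_0$, the vector $(Y_1,\dots,Y_n,X_i)$ is exchangeable conditionally on $(X_j)_{j\ne i}$.

This follows from the assumption of Marandon et al. (2024) that all nulls are exchangeable given the novelties. There may be any number of novelties, with any dependence among them. We use the assumption through the following lemma.

**Lemma 3.1.** *Under Assumption 1, fix $i\in\mathcal H_0$, $S\subset[m]\setminus\{i\}$ and disjoint sets $I,B\subset[n]$. Let $t$ be uniform on $\{0,\dots,|I|\}$, independently of the data. Let $W$ consist of $Y_B$ and the first $t$ points indexed by $I$. Then, for every $v\ge1$,*
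$$\mathbb P\Big(h(S,W)<v\le h(S\cup\{i\},W)\ \Big|\ (X_j)_{j\neq i},\,(Y_j)_{j\notin I}\Big)\le\frac1{|I|+1}.$$

The proof is in Section A.1. A growing sample crosses a given level only once, and a null test point behaves like the next point of the padding. This exchange argument is related to the sampling lemma of Gärtner and Welzl (2001).

### 3.2 A prescribed number of discoveries

Fix an integer $r\ge1$, and draw $t$ uniformly from $\{0,\dots,n\}$. If $Y\in\mathcal D$ and $h([m],\emptyset)\ge r$, let $R_r$ be the set of the first $r$ jumps for $Y_{[t]}$. Otherwise let $R_r=\emptyset$.

**Theorem 3.2.** *Under Assumption 1, $\mathrm{FDR}(R_r)\le m_0/(n+1)$ for every hereditary property.*

The proof is in Section A.2. So if the NTS passes the check and the test sample needs at least $r$ deletions, we can name $r$ discoveries. For $r=1$, bisection finds the discovery with $2+\lceil\log_2m\rceil$ evaluations of the check.

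**Remark 3.3.** The case $r=1$ contains a theorem of Katona (1964): a family $\mathcal A$ of pairwise intersecting $m$-sets has at least $|\mathcal A|$ distinct subsets of size $m-1$. To see this, take the ground set $[n+m]$ and the property of containing no member of $\mathcal A$. Let $p(T,x)$ be the probability that $R_1$ rejects $x$ when the test sample is $T$ and the NTS is its complement, both in random order. Then $\sum_{x\in T}p(T,x)=1$ for $T\in\mathcal A$. Theorem 3.2 with $m_0=1$ gives $\sum_{x\notin S}p(S\cup\{x\},x)\le1$ for each $(m-1)$-set $S$. Now sum over the sets $S$ contained in a member of $\mathcal A$.

### 3.3 Enforcing a property

Deleting the jumps need not repair the sample, and the number of deletions required is not known in advance. Our main result deals with both points. Put
$$\kappa=5+6\log2<9.2 .$$

**Theorem 3.4.** *For every hereditary property $\mathcal D$, PadDetect enforces $\mathcal D$. Under Assumption 1, its rejection set satisfies*
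$$\mathbb E\left[\frac{\mathbf 1\{i\in R\}}{1\vee|R|}\right]\le\frac{\kappa}{n+1}\quad\text{for every }i\in\mathcal H_0 .\tag{2}$$
*In particular, $\mathrm{FDR}(R)\le\kappa m_0/(n+1)$, which is at most $\alpha m_0/m$ when $n+1\ge\kappa m/\alpha$.*

The proof is in Section A.3. As in leave-one-out analyses of BH (Fithian and Lei, 2022; Marandon et al., 2024), we bound the contribution of one null at a time.

With a single padding, a null belongs to a minimum deletion set of size $v$ with probability at most $1/(n+1)$. Summing over $v$ with weights $1/v$ then loses a factor of order $\log m$. The three paddings remove this loss. Whichever padding leads to the rejection of a null, the other paddings determine $r$ to within one, without using that null. Only about $r$ levels then contribute, each with weight about $1/r$.

**Remark 3.5.** The FDP of a union is at most the sum of the FDPs, and further rejections preserve a hereditary property. Hence *any* novelty detector can be made to enforce $\mathcal D$, keeping all its discoveries, at an additional FDR of $\kappa m_0/(n+1)$. For the sizes available in the astronomy example of Marandon et al. (2024), $m=100$ and about $92{,}000$ nulls, this is about $0.01$.

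### 3.4 Why simpler rules fail

Let $\mathcal Z$ be the nonzero integers, with $|z|$ read as a covariate and the sign as a label. Let $\mathcal D$ forbid every pair $\{z,-z\}$. Nulls are positive, so $Y\in\mathcal D$.

**Example 3.6 (no padding, or one padding).** Let $P_0$ be uniform on $[n]$ and $m_0=\lfloor\varepsilon n\rfloor$, with $\varepsilon\in(0,1)$. The novelties are two copies of each of $-1,\dots,-m_0$. Reject a minimum deletion set for a padding of size $\lfloor sn\rfloor$.

Consider a covariate $z\le m_0$. If it occurs in the padding, it costs two deletions. Otherwise it costs at most the number of null test points equal to $z$, and if there is exactly one such point, that point is deleted. The law of large numbers gives, as $n\to\infty$,
$$\mathrm{FDP}\ge\frac{\varepsilon e^{-s-\varepsilon}}{2s+\varepsilon}-o_P(1).$$
Without padding, this bound is $e^{-\varepsilon}$, which is close to one. For uniform $s$, its mean is at least $\tfrac12e^{-2}\varepsilon\log(1+2/\varepsilon)$. So one random padding does not give an FDR of order $m_0/n$.

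**Example 3.7 (pooling).** Another rule deletes a smallest set from $X+Y$ and rejects the test points in it. Let the novelties be $m_1$ copies of $-1$, and let $P_0(\{1\})=m_1/(2n+2m)$. Suppose $m_1\to\infty$ and $n+m=o(m_0m_1)$. With probability tending to one, fewer than $m_1$ nulls equal $1$, and at least one of them is a test point. The rule deletes exactly these nulls, so its FDR tends to one.

## 4 Constructing properties

### 4.1 Learned properties and monotone statistics

An intersection of hereditary properties is hereditary. Any number of checks can therefore be enforced together with the same FDR bound, provided the NTS passes all of them.

The property may also depend on any variable given which Assumption 1 still holds. In particular, like an AdaDetect score, it can be learned from a separate part of the NTS and from the unordered pool of all other measurements. Learning just a threshold gives a guarantee with no condition on $Y$.

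**Corollary 4.1.** *For every monotone statistic $f$, there is a procedure such that*
$$f(X_{-R})\le f(Y)\quad\text{for all data},$$
*and $\mathrm{FDR}(R)\le4\kappa m_0/(n+1)\le37\,m_0/(n+1)$ under Assumption 1.*

The proof is in Appendix B. When $f$ is the largest score in the sample, it is enough to reject the test points that score above every training null. This is the conformal Bonferroni rule, with error at most $m_0/(n+1)$. The corollary says that every monotone statistic can be handled at the same cost, up to a constant.

### 4.2 Examples

**Clusters.** Given any symmetric similarity relation, let $f(K)$ be the largest size of a subsample of pairwise similar points. In every such group of test points, all but at most $f(Y)$ are rejected. If the novelties form such a group, the proportion detected is at least $1-f(Y)/m_1$, however small $m_1/m$ is. The same holds for scan statistics $f(K)=\max_{A\in\mathcal A}|K\cap A|$, with no bound on the VC dimension of $\mathcal A$.

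**Second moments.** For a feature map $\varphi$, take $f(K)=\|\sum_{z\in K}\varphi(z)\varphi(z)^\top\|_{\rm op}$. With $n=\lfloor37m/\alpha\rfloor$, the FDR is at most $\alpha$ and
$$\Big\|\frac1m\sum_{i\notin R}\varphi(X_i)\varphi(X_i)^\top\Big\|_{\rm op}\le\frac{37}{\alpha}\,\Big\|\frac1n\sum_{j=1}^n\varphi(Y_j)\varphi(Y_j)^\top\Big\|_{\rm op}.$$
No condition on the tails or the dimension is needed.

**Label errors.** Let the measurements be labeled examples, with the nulls labeled by an unknown member of a class $\mathcal G$. Being fitted exactly by some member of $\mathcal G$ is hereditary, and the NTS has this property. PadDetect returns a sample that $\mathcal G$ fits exactly, with FDR at most $\kappa m_0/(n+1)$. This holds even if $\mathcal G$ is not learnable.

## 5 Optimality

### 5.1 Lower bounds

**Proposition 5.1.** *For all $n,m$, there are a hereditary property and an exchangeable law with $m_0=m$ under which every enforcing procedure has FDR at least $m/(n+m)$. The same bound holds if the procedure is only required to make one discovery when $Y\in\mathcal D$ and $X\notin\mathcal D$.*

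The proof is in Section C.1. Thus $n\ge m(1-\alpha)/\alpha$ is necessary at level $\alpha$. Letting $n/m\to\infty$ shows that the constant in Theorem 3.2 is sharp, and that the best constant in Theorem 3.4 lies in $[1,\kappa]$.

There is also an answer for each individual property. Suppose that $P_0$ is known and is not the only law on $\mathcal Z$. For i.i.d. $\xi_1,\xi_2,\dots\sim P_0$, define the *run length* and its median by
$$\tau=\inf\{t:\xi_{[t]}\notin\mathcal D\},\qquad N_*=\inf\{t:\mathbb P(\tau\le t)\ge1/2\}.$$
Let $\mathsf F(m_0,m)$ be the minimax FDR among procedures that always return $X_{-R}\in\mathcal D$. The worst case is taken over independent test points, exactly $m_0$ of which have law $P_0$.

**Theorem 5.2.** *For every hereditary $\mathcal D$ and every $P_0$ with $N_*<\infty$,*
$$\frac{m_0}{m}\,\mathbb P(\tau\le m)\le\mathsf F(m_0,m)\le2\kappa\,\frac{m_0}{N_*}.\tag{3}$$
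*In particular, for $m_0\le N_*$,*
$$\frac12\,\frac{m_0}{N_*}\le\sup_{m\ge m_0}\mathsf F(m_0,m)\le19\,\frac{m_0}{N_*}.$$

The proof is in Section C.2. When the number of novelties is unrestricted, the cost of a check is therefore determined, up to a constant, by how many pure nulls it takes to fail it. The way novelties and nulls interact in the check affects only the constant.

### 5.2 Comparison with AdaDetect

AdaDetect splits the NTS into $k$ training points and $\ell=n-k$ calibration points. The calibration and test points form the *mixed sample*. Its score function may depend on the training points and on the unordered mixed sample. It applies BH at level $\alpha$ to
$$p_i=\frac{1+\#\{\text{calibration points scoring above }X_i\}}{\ell+1}.$$
If the nulls are exchangeable given the novelties and the scores have no ties, its FDR is at most $\alpha m_0/m$ (Marandon et al., 2024, Corollary 3.5).

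No choice of score gives Theorem 3.4.

**Proposition 5.3.** *Let $\alpha\le1/2$, $n\ge1$ and $4(n+m)\log(n+m)\le m^2$. For every split $n=k+\ell$, there is a hereditary property that AdaDetect at level $\alpha$ does not enforce with any score function that gives distinct points of the mixed sample distinct scores.*

The proof is in Section C.3. This obstruction concerns worst-case data. If a small failure probability is allowed, PadDetect supplies a suitable score. Attach independent uniform variables $U_j\in(0,1)$ to the measurements, and order the mixed sample by them. Run PadDetect with NTS $Y_{[k]}$ and with the mixed sample as its test sample. If it returns $A$, give point $j$ the score $\mathbf 1\{j\in A\}+U_j$.

**Corollary 5.4.** *Suppose that the nulls are exchangeable given the novelties and that $\ell+1\ge m/\alpha$. AdaDetect with this score has FDR at most $\alpha m_0/m$, and*
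$$\mathbb P\big(Y_{[k]}\in\mathcal D,\ X_{-R}\notin\mathcal D\big)\le\frac{2\kappa\ell}{k+1}.$$

The proof is in Section C.4. This is a power guarantee for AdaDetect under the same distributional assumption as its FDR guarantee.

## 6 A polynomial-time version with a null sampler

Computing $h$ is NP-hard in general, since it includes minimum vertex cover. With a sampler for $P_0$, it can be avoided.

**Assumption 2.** Each null test point has law $P_0$ and is independent of the collection of other test points. Independent draws from $P_0$ are available.

Fix $n$. To generate a *passing padding*, draw $t$ uniformly from $\{0,\dots,n\}$, draw $t$ nulls, and repeat both draws until the result lies in $\mathcal D$. Put
$$N=\mathbb E[\tau\wedge(n+1)]=\sum_{t=0}^n\mathbb P(\xi_{[t]}\in\mathcal D).$$
The expected number of attempts is $(n+1)/N$, which is close to one if $n$ nulls usually pass the check.

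Sequential PadDetect starts from $K=[m]$. While $X_K\notin\mathcal D$, it performs the following round.

1. Generate a fresh passing padding $W$.
2. Remove from $K$ the smallest $j\in K$ such that $X_{K\cap[j]}+W\notin\mathcal D$.

It rejects the removed indices, so $X_{-R}\in\mathcal D$ always. There are at most $m$ rounds, and Step 2 takes $\lceil\log_2m\rceil$ evaluations of the check by bisection. Searching for the first violation is standard in constraint solving (Junker, 2004). The random padding is what gives error control.

**Theorem 6.1.** *Under Assumption 2, suppose that $\beta=m_0/N\in(0,1]$. Sequential PadDetect satisfies:*

*(i) $\mathrm{FDR}(R)\le\beta\,(5+\log(1/\beta))$;*

*(ii) for every $x>\beta$ and integer $r\ge1$, with $\psi=x\log(x/\beta)-x+\beta>0$,*
$$\mathbb P\big(\mathrm{FDP}(R)\ge x,\ |R|\ge r\big)\le\frac{e^{-r\psi}}{1-e^{-\psi}}.$$

The proof is in Appendix D. The logarithm in (i) has the same form as in the FDR-linking theorem of Su (2018).

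By (ii), if $\beta$ is fixed and the number of rejections diverges, then $\mathrm{FDP}\le\beta+o_P(1)$, uniformly over properties. The constant one cannot be improved by any procedure. Indeed, take the property of having at most $n$ points, and $m=n+r$. Then $N=n+1$, at least $r$ rejections are needed, and (3) gives the lower bound $m_0/(n+r)$. This is $(1-o(1))\beta$ when $1\ll r\ll n$.

## 7 Conclusion and discussion

A hereditary property of a null sample of size about $m/\alpha$ can be imposed on the retained test sample at an FDR of order $\alpha$. The complexity of the property plays no role.

### 7.1 Limitations

- The check must be lenient enough for a null sample about $1/\alpha$ times larger than the test sample to pass. Section 5.1 shows that this is unavoidable in general. Weak, diffuse signals remain a matter for collective detection.
- Heredity excludes checks that a deletion can break, such as two-sided bounds on an average.
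- With a fixed NTS, PadDetect is efficient only when $h$ can be computed efficiently. The sequential version needs fresh nulls in every round.

### 7.2 Open questions

We have not determined the best constant in Theorem 3.4. The value one would strengthen the theorem of Katona in Remark 3.3. We also do not know whether a fixed NTS of size $O(m/\alpha)$ suffices when only polynomially many evaluations of the check are allowed.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Work conditionally on $(X_j)_{j\ne i}$ and $(Y_j)_{j\notin I}$. Put $q=|I|$. List the points indexed by $I$ as $\zeta_1,\dots,\zeta_q$, and set $\zeta_{q+1}=X_i$. These $q+1$ variables are exchangeable, and $\phi(L)=h(S,Y_B+L)$ is a fixed monotone function of the sample $L$.

By the second inequality in (1), the event in the lemma implies $\phi(\zeta_{[t]})<v\le\phi(\zeta_{[t]}+\zeta_{q+1})$. For each value $u$ of $t$, exchange $\zeta_{q+1}$ and $\zeta_{u+1}$. The probability is then at most
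$$\frac1{q+1}\sum_{u=0}^{q}\mathbb P\big(\phi(\zeta_{[u]})<v\le\phi(\zeta_{[u+1]})\big).$$
The events in this sum are disjoint because $\phi$ is monotone. ∎

### A.2 Proof of Theorem 3.2

Apply Lemma 3.1 with $S=[i-1]$, $I=[n]$ and $B=\emptyset$. A null index $i$ is the $v$-th jump with probability at most $1/(n+1)$. Hence $\mathbb P(i\in R_r)\le r/(n+1)$. Since $|R_r|\in\{0,r\}$, dividing by $r$ and summing over $\mathcal H_0$ gives the result. ∎

### A.3 Proof of Theorem 3.4

Suppose $Y\in\mathcal D$. If $X\in\mathcal D$, no rejection is needed. Otherwise $X_{-D}+W_b\in\mathcal D$ for some $b\in\{1,2\}$, and $X_{-R}$ is a subsample of it. So PadDetect enforces $\mathcal D$.

Fix $i\in\mathcal H_0$, and let $S=[m]\setminus\{i\}$. Generate the three paddings and define $h_1,h_2$ for all data, including those on which the procedure stops at once. Let $E=\{Y\in\mathcal D,\ X\notin\mathcal D\}$, and put
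$$g_1=h(S,W_1),\qquad g_2=h(S,W_2),\qquad g=g_1\vee g_2 .$$
On $E$ these numbers are finite, and
$$g_b\le h_b\le g_b+1,\qquad g\le r\le g+1,\qquad |R|\ge r\ge1 .$$
It follows that $\mathbf 1\{i\in R\}/(1\vee|R|)\le T_1+T_2+T_3$, where all three terms are zero off $E$, and on $E$,
$$T_1=\frac{\mathbf 1\{i\in D,\ h_1\le h_2\}}{r},\qquad T_2=\frac{\mathbf 1\{i\in D,\ h_2<h_1\}}{r},\qquad T_3=\frac{\mathbf 1\{i\in J\}}{r}.$$

We use two elementary facts. First, if $i$ belongs to a minimum deletion set for $([m],W_b)$, then removing $i$ from it gives a deletion set for $(S,W_b)$. In that case $h_b=g_b+1$.

Second, for integers $v\ge1$ and $\gamma\ge0$, define
$$w(v,\gamma)=\frac{\mathbf 1\{v\le\gamma+1\}}{v\vee\gamma},\qquad w'(v,\gamma)=\frac{\mathbf 1\{v\le\gamma\}}{v\vee\gamma},$$
and set both to zero for $\gamma=\infty$. The sum $\sum_vw(v,\gamma)$ equals $1$ for $\gamma=0$ and $1+1/(\gamma+1)$ for finite $\gamma\ge1$. Thus
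$$\sum_{v\ge1}w(v,\gamma)\le\frac32,\qquad\sum_{v\ge1}w'(v,\gamma)\le1.\tag{4}$$

*The term $T_1$.* If $T_1>0$, set $v=h_1=g_1+1$. Then $v\le h_2\le g_2+1$ and $r=h_2\ge v\vee g_2$. Hence, on the whole probability space,
$$T_1\le\sum_{v\ge1}w(v,g_2)\,\mathbf 1\{g_1<v\le h_1\}.$$
Condition on $t_2$, and apply Lemma 3.1 with $I=[a]$ and $B=\emptyset$. The number $g_2$ is a function of the conditioning variables. By (4),
$$\mathbb E[T_1]\le\frac{3}{2(a+1)}.$$

*The term $T_2$.* If $T_2>0$, set $v=h_2=g_2+1$. Then $v<h_1\le g_1+1$, so $v\le g_1\le r$. Hence
$$T_2\le\sum_{v\ge1}w'(v,g_1)\,\mathbf 1\{g_2<v\le h_2\}.$$
Condition on $t_1$, and apply Lemma 3.1 with $I=\{a+1,\dots,2a\}$ and $B=\emptyset$. Now $g_1$ is a function of the conditioning variables, so $\mathbb E[T_2]\le1/(a+1)$.

*The term $T_3$.* If $T_3>0$, then $i$ is the $v$-th jump for $W_3$, for some $v\le r\le g+1$. Also $r\ge v\vee g$. Hence
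$$T_3\le\sum_{v\ge1}w(v,g)\,\mathbf 1\{h([i-1],W_3)<v\le h([i],W_3)\}.$$
Condition on $(t_1,t_2)$. Apply Lemma 3.1 to the set $[i-1]$, with $B$ indexing $W_1+W_2$ and $I=[n]\setminus B$. Again $g$ is a function of the conditioning variables, so
$$\mathbb E[T_3]\le\frac32\,\mathbb E\Big[\frac1{n-t_1-t_2+1}\Big]\le\frac{3}{2(a+1)^2}\sum_{u,u'=0}^a\frac1{u+u'+1}.$$
Here we used $n\ge2a$ and substituted $u=a-t_1$, $u'=a-t_2$. By Jensen's inequality on each unit square, the last sum is at most
$$\int_0^{a+1}\!\!\int_0^{a+1}\frac{dx\,dy}{x+y}=2(a+1)\log2 .$$
Thus $\mathbb E[T_3]\le3\log2/(a+1)$.

The three bounds add up to $(5/2+3\log2)/(a+1)$. Since $a+1\ge(n+1)/2$, this proves (2). ∎

## B Proof of Corollary 4.1

Let $Y'$ and $Y''$ be disjoint blocks of the NTS, each of size $a=\lfloor n/2\rfloor$. Let $R'$ be the output of PadDetect with NTS $Y'$ and the hereditary property $\{K:f(K)\le f(Y'')\}$. Define $R''$ with the blocks exchanged. Return $R'$ if $f(Y')\le f(Y'')$, and $R''$ otherwise.

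In the selected run, the NTS has the required property. Therefore $f(X_{-R})\le f(Y')\vee f(Y'')\le f(Y)$.

Conditionally on $Y''$, the property used by $R'$ is fixed, and Assumption 1 holds for $(Y',X)$. So $\mathrm{FDR}(R')\le\kappa m_0/(a+1)$, and likewise for $R''$. Finally, $\mathrm{FDP}(R)\le\mathrm{FDP}(R')+\mathrm{FDP}(R'')$ and $a+1\ge(n+1)/2$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

Let one of the $n+m$ measurements, chosen uniformly, equal $1$, and let all others equal $0$. Let $\mathcal D$ be the property of containing no $1$. With probability $m/(n+m)$, we have $Y\in\mathcal D$ and $X\notin\mathcal D$. The procedure must then make a discovery, and its FDP is one. ∎

### C.2 Proof of Theorem 5.2

For the upper bound, let $n=N_*-1$. An i.i.d. NTS of size $n$ lies in $\mathcal D$ with probability greater than $1/2$. Simulate an NTS conditioned on this event, and run PadDetect. The retained sample always lies in $\mathcal D$. Since the FDP is nonnegative, the conditioning multiplies the bound of Theorem 3.4 by at most two.

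For the lower bound, take any procedure that always returns $X_{-R}\in\mathcal D$. Under $X\sim P_0^{\otimes m}$,
$$\sum_{i=1}^m\mathbb E\Big[\frac{\mathbf 1\{i\in R\}}{1\vee|R|}\Big]=\mathbb P(R\ne\emptyset)\ge\mathbb P(\tau\le m).$$
Let $\mathcal H_0$ index the $m_0$ largest summands. Give the other test points the law $(1-\eta)P_0+\eta Q$, where $Q\ne P_0$. They are now novelties, and the joint law has moved by at most $m\eta$ in total variation. The FDR is therefore at least $(m_0/m)\mathbb P(\tau\le m)-m\eta$. Letting $\eta\to0$ proves (3). Taking $m=N_*$ gives the last statement. ∎

### C.3 Proof of Proposition 5.3

Let $L=\ell+m$. The hypotheses imply $L\ge2$ and $4L\log L\le m^2$. Draw $L^2$ independent uniform $m$-subsets of $[L]$.

Two given subsets are disjoint with probability at most $(1-m/L)^m\le e^{-m^2/L}\le L^{-4}$. So the probability that some pair is disjoint is at most $1/2$.

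Fix a ranking of $[L]$. Use a uniform $m$-subset as the test sample and its complement for calibration. By the FDR bound quoted in Section 5.2, applied with no novelties, BH makes a rejection with probability at most $\alpha$. The probability that some ranking gives a rejection for all $L^2$ subsets is thus at most $L!\,2^{-L^2}<1/2$.

Hence there is a family $\mathcal A$ of pairwise intersecting $m$-subsets such that every ranking gives no rejection for some $T\in\mathcal A$. Let $\mathcal Z=\{0\}\cup[L]$, and let $\mathcal D$ be the property of containing no member of $\mathcal A$. Let the $k$ training points equal $0$, and let the mixed sample be $[L]$.

Fix any randomization of the score. By invariance, it ranks $[L]$ in the same way whichever $m$ points form the test sample. Take as test sample a set $T\in\mathcal A$ for which this ranking gives no rejection. Since $T$ meets every member of $\mathcal A$, we have $Y\in\mathcal D$. But the retained sample is $T\notin\mathcal D$. ∎

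### C.4 Proof of Corollary 5.4

Regard each $U_j$ as part of its measurement, and condition on the internal draws of PadDetect. The score function is then invariant under permutations of the mixed sample, and it has no ties almost surely. The FDR bound follows from the result quoted in Section 5.2.

Let $c$ and $s$ be the numbers of calibration and test points in $A$. Conditionally on the $U_j$, each calibration point satisfies Assumption 1 in the auxiliary problem with NTS $Y_{[k]}$. By (2) and Markov's inequality,
$$\mathbb P(A\ne\emptyset,\ c\ge s)\le2\,\mathbb E\Big[\frac{c}{1\vee|A|}\Big]\le\frac{2\kappa\ell}{k+1}.$$

If $c<s$, each of the $s$ test points in $A$ has $p$-value at most $(c+1)/(\ell+1)\le\alpha s/m$, so BH rejects all of them. Thus, if $A=\emptyset$ or $c<s$, the retained test sample is contained in the mixed sample with $A$ removed. That sample lies in $\mathcal D$ whenever $Y_{[k]}\in\mathcal D$. ∎

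## D Proof of Theorem 6.1

*Step 1: one round.* Let $B$ be a fixed sample, $W$ a passing padding, and $\xi\sim P_0$ independent of $W$. Since $B+\xi_{[t]}\in\mathcal D$ implies $\xi_{[t]}\in\mathcal D$,
$$\mathbb P(B+W\in\mathcal D,\ B+W+\xi\notin\mathcal D)=\frac1N\sum_{t=0}^n\mathbb P\big(B+\xi_{[t]}\in\mathcal D,\ B+\xi_{[t+1]}\notin\mathcal D\big)\le\frac1N.\tag{5}$$
The inequality holds because the events in the sum are disjoint.

*Step 2: skipping rounds.* Let $W_1,W_2,\dots$ be independent passing paddings. For a finite set $\Sigma$ of rounds, define a process that never stops, starting from $K_0^\Sigma=[m]$. It does nothing at rounds in $\Sigma$. At a round $s\notin\Sigma$, it removes the index $j\in K^\Sigma_{s-1}$, if there is one, such that
$$X_{K^\Sigma_{s-1}\cap[j-1]}+W_s\in\mathcal D,\qquad X_{K^\Sigma_{s-1}\cap[j-1]}+W_s+X_j\notin\mathcal D .$$
By heredity there is at most one such index. Let $\sigma_j^\Sigma$ be the round at which $j$ is removed, or $\infty$ if it never is.

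For every $j$, the set $K^\Sigma_s\cap[j]$ is determined by $K^\Sigma_{s-1}\cap[j]$, by $X_1,\dots,X_j$ and, if $s\notin\Sigma$, by $W_s$. For $\Sigma=\emptyset$, the process agrees with Sequential PadDetect until the latter stops.

We claim that, for all $\Sigma$, all null indices $j_1<\dots<j_d$ and all rounds $s_1,\dots,s_d$,
$$\mathbb P\big(\sigma^\Sigma_{j_1}=s_1,\dots,\sigma^\Sigma_{j_d}=s_d\big)\le N^{-d}.\tag{6}$$

We use induction on $d$, the case $d=0$ being trivial. Write $j=j_d$ and $s=s_d$. If $s\in\Sigma$, the event is empty. Otherwise put $\Sigma'=\Sigma\cup\{s\}$ and $B=X_{K^{\Sigma'}_{s-1}\cap[j-1]}$.

On the event in (6), round $s$ removes nothing from $[j-1]$. The processes for $\Sigma$ and $\Sigma'$ therefore agree on $[j-1]$ at all times. So the event is contained in
$$\{\sigma^{\Sigma'}_{j_l}=s_l\text{ for all }l<d\}\ \cap\ \{B+W_s\in\mathcal D,\ B+W_s+X_j\notin\mathcal D\}.$$
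The first of these events and the sample $B$ depend only on $X_1,\dots,X_{j-1}$ and $(W_u)_{u\ne s}$. They are thus jointly independent of $(W_s,X_j)$. Now (5) and the induction hypothesis give (6).

*Step 3: counting false discoveries.* Let $V_s=\#\{j\in\mathcal H_0:\sigma_j^\emptyset\le s\}$. By (6),
$$\mathbb E\binom{V_s}{d}\le\binom{m_0}{d}\Big(\frac sN\Big)^d\le\frac{(\beta s)^d}{d!}.\tag{7}$$
The procedure removes exactly one index in each round before it stops. Hence $|R\cap\mathcal H_0|=V_{|R|}$.

For (ii), expanding $z^{V_s}$ in powers of $z-1$ and using (7) gives $\mathbb E[z^{V_s}]\le e^{\beta s(z-1)}$ for $z\ge1$. Markov's inequality with $z=x/\beta$ yields $\mathbb P(V_s\ge xs)\le e^{-s\psi}$. Summing over $s\ge r$ proves (ii).

For (i), we may assume $\beta<1/4$, since otherwise the bound exceeds one. If $\mathrm{FDP}(R)\ge x>0$ and there are $d$ false discoveries, then $d\ge1$ and $|R|\le d/x$. Hence $V_{\lfloor d/x\rfloor}\ge d$. For $y=\beta/x\le1/4$, inequality (7) gives
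$$\mathbb P(\mathrm{FDP}(R)\ge x)\le\sum_{d\ge1}\frac{d^d}{d!}\,y^d\le y+\frac{2y^2}{1-ey}\le y+7y^2,$$
where we used $d^d/d!\le2e^{d-2}$ for $d\ge2$. Integrating over $x$,
$$\mathrm{FDR}(R)\le4\beta+\int_{4\beta}^1\Big(\frac\beta x+\frac{7\beta^2}{x^2}\Big)dx\le\beta\Big(4+\log\frac1{4\beta}+\frac74\Big)\le\beta\Big(5+\log\frac1\beta\Big).\qquad∎$$
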